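# Nonlinear Geometric ICA: Uniqueness from Concentric Spheres

Claude

*Autonomous unpublished manuscript*

Geometric independent component analysis (ICA) reads a mixing matrix off a histogram on a sphere, and it has been proposed to treat nonlinear mixtures by doing so on several concentric spheres. We study the model $X=A(|X|)S$ behind this proposal, in which the mixing matrix is an unknown function of the amplitude of the sensor signal. It contains the radius-dependent rotations, the standard counterexamples to uniqueness in nonlinear ICA. We first prove a Darmois–Skitovich theorem on the sphere: in dimension $n\ge3$, the histogram on a single sphere determines the demixing directions at that radius, unless source densities belong to an explicit elementary family. We then show that Comon's theorem carries over to the nonlinear model. For positive densities that are analytic, or singular at the origin like the Laplacian, the sources are unique up to permutation and constant scaling if and only if at most one of them is gaussian. For $n\le6$, we have to exclude one family of densities with lighter than gaussian tails. Finally, we show that both results are false in the plane.

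## 1 Introduction

In blind source separation (BSS), independent sources are to be recovered from a mixture of them. For linear mixtures, it is known exactly when this is possible. By the theorem of Darmois (1953) and Skitovich (1953), independence determines the sources up to permutation and scaling if and only if at most one source is gaussian (Comon, 1994).

For nonlinear mixtures, independence is far from sufficient. The simplest spurious solutions rotate each sphere about the origin by an angle that depends on its radius (Hyvärinen & Pajunen, 1999; Jutten, Babaie-Zadeh, & Hosseini, 2004). Uniqueness has been restored by observing an auxiliary variable (Hyvärinen, Sasaki, & Turner, 2019) or by restricting the mixture. Known classes include postnonlinear maps (Taleb & Jutten, 1999), conformal maps (Buchholz, Besserve, & Schölkopf, 2022), maps with sparse Jacobian (Zheng, Ng, & Zhang, 2022), and piecewise affine maps applied to gaussian mixtures (Kivva, Rajendran, Ravikumar, & Aragam, 2022; Wu, 2026). None of them contains the radius-dependent rotations.

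Geometric ICA (Puntonet & Prieto, 1995) leads to a class that does. Theis, Jung, Puntonet, and Lang (2003) estimate a linear mixture from a histogram on the circle. Following Puntonet, Alvarez, Prieto, and Prieto (1999), they suggest using several centered spheres for nonlinear mixtures. We formalize this by giving each sphere its own mixing matrix, so that $n^2$ unknown functions replace $n^2$ unknown numbers. To our knowledge, it has been open whether such a model determines the sources. Our main result, theorem 3, says that from three dimensions on it does, under essentially the same condition as the linear model and with the same indeterminacies. No auxiliary variable, moment, or symmetry is needed.

## 2 Basics

A random vector is called independent if its components are. A *scaled permutation* is the product of a permutation matrix and an invertible diagonal matrix. We use the linear theorem in the following form (Comon, 1994; Eriksson & Koivunen, 2004): if $S$ is independent with nonconstant components, at most one of them gaussian, and if $MS$ is independent for some $M\in\mathrm{Gl}(n)$, then $M$ is a scaled permutation.

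**Definition 1.** *A $C^1$-diffeomorphism $F$ of $\mathbb R^n$ is shellwise linear if $F(x)=W(|x|)x$ for a $C^1$-curve $W\colon[0,\infty)\to\mathrm{Gl}(n)$.*

Every $C^1$-curve of orthogonal matrices gives such a map. Throughout, the source signal $S$ is independent with continuous positive density $\rho(s)=\prod_i\rho_i(s_i)$. The sensor signal is $X=F^{-1}(S)$ with $F$ shellwise linear, so $X=A(|X|)S$ with $A=W^{-1}$.

A dot denotes the derivative in the radius $r$. For $\theta\in S^{n-1}$ we have $\det DF(r\theta)=\det W(r)\,p_r(\theta)$, where

$$p_r(\theta):=\langle\theta,(\mathrm{id}+rW^{-1}\dot W)\theta\rangle .$$

This quadratic form never vanishes on the sphere and equals $1$ there for $r=0$, so it is positive definite. If $w_i(r)$ are the rows of $W(r)$, the sensor density is

$$\rho_X(r\theta)=|\det W(r)|\;p_r(\theta)\prod_{i=1}^n\rho_i\big(r\langle w_i(r),\theta\rangle\big).\tag{2.1}$$

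By the *histogram* on a sphere we mean the restriction of $\rho_X$ to it, up to a constant factor.

In source space, the sphere of radius $r>0$ becomes the ellipsoid $E_r=\{K_r=1\}$, where $K_r(s):=|W(r)^{-1}s|^2/r^2$. We use the same letter for a quadratic form and its symmetric bilinear form, and we often omit $r$. The form $q:=-\dot K$ satisfies $q(rW\theta)=2p_r(\theta)/r$, so it is positive definite. Since $F$ is proper, $K_r\to0$ as $r\to\infty$. Conversely, any $C^1$-curve $W$ with these two properties gives a proper local diffeomorphism, hence a shellwise linear map.

A *solution* of the BSS problem is a shellwise linear map $\tilde F$ such that $T:=\tilde F(X)$ is independent. Its data carry a tilde. The density $\tilde\rho$ of $T$ is automatically a product of continuous positive factors. On $E_r$, the map $\tilde F\circ F^{-1}$ is

$$t=M(r)s,\qquad M:=\tilde WW^{-1}.$$

Put $B:=M^{-1}\dot M$ and $\tilde q(s):=-\dot{\tilde K}(Ms)$. Equation 2.1 and differentiation of $K=\tilde K\circ M$ give

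$$\rho(s)\,q(s)=|\det M|\;\tilde\rho(Ms)\,\tilde q(s)\quad\text{on }E_r,\tag{2.2}$$

$$\tilde q(s)-q(s)=2K(s,Bs)\quad\text{on }\mathbb R^n.\tag{2.3}$$

Source $i$ is *recovered* if $T_j=dS_i$ for some $j$ and some constant $d$. If all sources are recovered, $M$ is a constant scaled permutation, and we call $\tilde F$ *equivalent* to $F$.

**Definition 2.** *A function is elementary on an interval if it has the form*

$$\frac{1+as^2}{1+bs^2}\;e^{P(s)}\tag{2.4}$$

*there, with a real polynomial $P$ and both quadratics positive. A density is regular if it is either elementary on all of $\mathbb R$ or elementary on no neighborhood of $0$.*

Every positive real analytic density is regular, and so is every density that fails to be analytic at $0$.

## 3 Ridge Functions on a Sphere

The linear theorem rests on the fact that ridge functions $g_k(\langle v_k,x\rangle)$ with distinct directions can sum to zero on an open set only if they are polynomials there (see Pinkus, 2015). The usual proof uses translations, which a sphere does not admit. We use great circles instead.

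Call a quadratic form *zonal about $v$* if it equals $\gamma(1+b\langle v,\theta\rangle^2)$ on $S^{n-1}$. The case $b=0$ is included.

**Lemma 1.** *Let $n\ge3$. Let $v_1,\dots,v_N$ be pairwise nonparallel unit vectors, let the $g_k$ be continuous on $[-1,1]$, and let $p,\tilde p$ be positive definite quadratic forms with*

$$\sum_{k=1}^N g_k(\langle v_k,\theta\rangle)=\log\frac{\tilde p(\theta)}{p(\theta)}\quad\text{on }S^{n-1}.\tag{3.1}$$

*Then one of the following holds:*

*i. $\tilde p/p$ is constant, and all $g_k$ are polynomials.*

*ii. Each of $p,\tilde p$ is zonal about one of the $v_k$. After their logarithms are moved into the corresponding terms on the left, all $g_k$ are polynomials.*

*In both cases, every $e^{g_k}$ is elementary on $[-1,1]$.*

**Proof.** We may assume $N\ge2$. If $p$ or $\tilde p$ is zonal about some $v_k$, move its logarithm to the left and replace it by $|\theta|^2$. Now each form is constant on the sphere or zonal about no $v_k$, and it suffices to prove i. Write $\ell_k(\theta):=\langle v_k,\theta\rangle$.

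*Step 1: The $g_k$ are analytic on $(-1,1)$.* This is a classical argument of web geometry (see Pereira & Pirio, 2015; for webs and independence, see Gyotoku, 2026). Let $0<|t_0|<1$. The set $\{\ell_k=t_0\}$ is infinite and meets each great circle at most twice. So it contains a point that lies in no plane spanned by two of the $v_l$. Near this point, the differentials $d\ell_l$ on the sphere are pairwise independent, and therefore the tensors $(d\ell_l)^{\otimes N}$ are linearly independent.

Differentiate equation 3.1 $N$ times in analytic coordinates, in the sense of distributions, and solve for the $g_l^{(N)}\circ\ell_l$. It follows that the vector $Y$ of all $g_l^{(j)}\circ\ell_l$ with $j<N$ satisfies a system $\partial_aY=C_aY+c_a$ in every coordinate $a$, with analytic coefficients. By elliptic regularity, $Y$ is analytic. Hence $g_k$ is analytic at $t_0$.

For $t_0=0$, use equation 3.1 near a point where $\ell_k=0$ and $0<|\ell_l|<1$ for all $l\ne k$.

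*Step 2: The $g_k$ are entire.* Call a unit vector $e\perp v_k$ admissible if the plane of $v_k$ and $e$ contains no other $v_l$. This excludes finitely many points of a sphere $S^{n-2}$, which is connected because $n\ge3$. On the great circle $\theta(\zeta)=v_k\cos\zeta+e\sin\zeta$, equation 3.1 reads

$$g_k(\cos\zeta)=\log\frac{\tilde p}{p}(\theta(\zeta))-\sum_{l\ne k}g_l\big(c_l\cos(\zeta-\varphi_l)\big),\qquad0\le c_l<1.\tag{3.2}$$

The right side is analytic for all real $\zeta$. The left side is even and periodic. So for some $h>0$, all $g_k$ are holomorphic on the open ellipse $D_h:=\{\cos\zeta: |\operatorname{Im}\zeta|<h\}$.

Suppose that the largest such $h$ is finite, and let $|\operatorname{Im}\zeta_0|=h$. The sum in equation 3.2 is holomorphic near $\zeta_0$, because $c_l\overline{D_h}\subset D_h$. The function

$$e\mapsto p(\theta(\zeta_0))=p(v_k)\cos^2\zeta_0+2p(v_k,e)\cos\zeta_0\sin\zeta_0+p(e)\sin^2\zeta_0$$

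is analytic on $S^{n-2}$. If it vanished identically, comparing $e$ with $-e$ would show that $p(v_k,e)=0$ and that $p(e)$ is constant. Then $p$ would be zonal about $v_k$, hence a positive constant on every great circle, a contradiction. The same applies to $\tilde p$.

We can thus choose an admissible $e$ for which neither form vanishes at $\theta(\zeta_0)$, and equation 3.2 continues $g_k(\cos\zeta)$ across $\zeta_0$. By compactness and periodicity, $h$ was not maximal.

*Step 3: $\tilde p/p$ is constant.* On any great circle, both forms are functions $a+b\cos(2\zeta-\varphi)$ with $a>b\ge0$. Their quotient is the exponential of an entire function. So they have the same complex zeros and are proportional. Any two points of the sphere lie on a great circle.

*Step 4: The $g_k$ are polynomials.* Fix one admissible $e$ for each $k$, and choose $\delta>0$ such that $c_l\exp\delta<1$ for all resulting $c_l$. For large $h$ we have $c_lD_{h+\delta}\subset D_h$. By equation 3.2, the function $\mu(h):=\max_k\sup_{D_h}|g_k|$ then satisfies $\mu(h+\delta)\le N\mu(h)+\mathrm{const}$. So $\mu$ grows at most exponentially. Since $D_h$ contains the disc of radius $\sinh h$, the $g_k$ grow at most polynomially, and Liouville's theorem completes the proof.

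## 4 The Degree of the Polynomials

In our application, the directions come from two bases. In higher dimensions this bounds the degree. The following lemma and its proof are a special case of the rank bound of Landsberg and Teitler (2010).

**Lemma 2.** *A nonzero real form $G=|x|^2h(x)$ of degree $m\ge3$ in $d\ge3$ variables is not a linear combination of fewer than $2d-2$ $m$th powers of real linear forms.*

**Proof.** Let $G=\sum_{k=1}^Nc_k\ell_k^m$ with all $c_k\ne0$ and $N\le2d-3$. The $\ell_k$ span all linear forms. Otherwise $G$ would be constant along a real direction, and hence zero, because every complex line in that direction meets the cone $\sum z_i^2=0$.

So let $\ell_1,\dots,\ell_d$ be independent. The remaining forms vanish on a complex subspace of dimension at least 3. In it, $\sum z_i^2$ and $h$ have a common zero $z\ne0$. Then $0=dG(z)=m\sum_{k\le d}c_k\ell_k(z)^{m-1}\ell_k$, which gives the contradiction $z=0$.

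**Lemma 3.** *Let $n\ge7$ and $m\ge4$. Let the $v_k$ be pairwise nonparallel, each parallel to a member of one of two bases of $\mathbb R^n$. If $G=\sum_kc_k\langle v_k,x\rangle^m$ is divisible by $|x|^2$, then all $c_k$ vanish.*

**Proof.** Let $a_1,\dots,a_n$ be dual to the first basis, and let $a\ne0$ lie in the span of some $a_i,a_j$. The restriction of $\partial_aG$ to $a^\perp$ is divisible by $|x|^2$. It has degree at least 3 and is a combination of at most $n+2<2(n-1)-2$ powers. By lemma 2, it vanishes.

For given $x$, apply this to $a=\langle a_i,x\rangle a_j-\langle a_j,x\rangle a_i$, which is orthogonal to $x$. These vector fields span all infinitesimal rotations, so $G=c|x|^m$. The Hessians of $|x|^m$ span all symmetric matrices, whereas those of $G$ lie in the span of the at most $2n$ matrices $v_kv_k^\top$. Thus $G=0$.

Fix $k$. For each of the two bases, there is a product of one or two of its coordinate functions that is nonzero at $v_k$ and vanishes at all basis vectors not parallel to $v_k$. Multiply the two products and apply the result to $G$ as a differential operator. This gives $c_k=0$.

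If a polynomial of degree at most $m\ge1$ is constant on the sphere, its part of degree $m$ is divisible by $|x|^2$. So for directions as in lemma 3, the polynomials of lemma 1 have degree at most 3.

## 5 Separation from a Single Sphere

We can now state what one histogram determines.

**Theorem 1 (Darmois–Skitovich on a Sphere).** *Let $n\ge3$, and let two models $(W,\rho)$ and $(\tilde W,\tilde\rho)$ have the same histogram on the sphere of one radius $r$. For each $i$, one of the following holds on the interval $|s|\le r|w_i(r)|$:*

*i. $\tilde w_j(r)=d\,w_i(r)$ for some $j$ and $d$, and $\rho_i(s)/\tilde\rho_j(ds)$ is elementary.*

*ii. $\rho_i$ is elementary.*

*If $n\ge7$, the polynomial in equation 2.4 has degree at most 3.*

**Proof.** Take the logarithm of equation 2.1 for both models and subtract. Collect parallel rows; each direction occurs at most once in each model. Now apply lemma 1 and the remark after lemma 3.

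The threshold $n\ge3$ also appears in the theorem of Letac (1981) that independent variables with uniformly distributed direction are gaussian. There the radius is averaged out, whereas here it is fixed. Note also that theorem 1 is unaffected if samples are discarded with an unknown probability that depends on their amplitude.

The scale $d$ could still vary with $r$. The next lemma excludes this.

**Lemma 4.** *Let $f$ and $g$ be continuous and positive near $0$. If $f(s)/g(ds)$ is elementary near $0$ for all $d$ in a nondegenerate interval, then so is $f$.*

**Proof.** Comparing two values of $d$ gives $g(s)=g(\eta s)R(s)e^{P(s)}$ near $0$. Here $0<\eta<1$, $P(0)=0$, and $R$ is a product of factors $(1+cs^2)^{\pm1}$. Iteration yields

$$g(s)=e^{P_1(s)}\prod_{k\ge0}R(\eta^ks)$$

with a polynomial $P_1$. So near $0$, both $g$ and $f$ agree with meromorphic functions on $\mathbb C$.

For all but countably many $d$, no zero or pole of $f(s)$ is a zero or pole of $g(ds)$. For such a $d$, nothing cancels in the elementary quotient. Hence the infinite product reduces to a finite one, and $f$ has at most one factor $1+cs^2$ in its numerator and at most one in its denominator.

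**Theorem 2.** *Let $n\ge3$. Every solution recovers every source whose density is not elementary near $0$. If at most one source density is elementary near $0$, every solution is equivalent to $F$.*

**Proof.** Let $\rho_i$ not be elementary near $0$. By theorem 1, the disjoint closed sets $\{r:\tilde w_j(r)\parallel w_i(r)\}$ cover $(0,\infty)$. So $\tilde w_j(r)=d(r)w_i(r)$ for a single $j$ and all $r$. By theorem 1 and lemma 4, the continuous function $d$ is constant.

For the second claim, we may assume $T_i=S_i$ for $i<n$. Then $\rho_n(s_n)=\tilde\rho_n(t_n)\,|\partial t_n/\partial s_n|$. For fixed $s_1,\dots,s_{n-1}$, the map $s_n\mapsto t_n$ is therefore a monotone bijection carrying $\rho_n$ to $\tilde\rho_n$. Its orientation is constant, so $t_n=\psi(s_n)$ for a single function $\psi$ with $\psi(0)=0$. The last row of $M(r)$ thus vanishes on $E_r\cap\{s_n=0\}$, and it equals $\psi'(0)e_n$.

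## 6 The Gaussian Criterion

For elementary densities, the factors in equation 2.4 can cancel against the Jacobian. We will show that they cannot do so at all radii. The reason is the following lemma.

**Lemma 5.** *Let $K_r$ belong to a shellwise linear map. Let $\gamma(r)>0$ be continuous, and let $\lambda_r$ be linear forms that are bounded away from zero and vanish at a common vector $v\ne0$. Then $-\dot K=\gamma(K+\lambda^2)$ cannot hold for all $r>0$.*

**Proof.** Let $\tau>0$ solve $\dot\tau=\gamma\tau$, and let a prime denote $d/d\tau$. The equation becomes

$$(\tau K)'=-\lambda^2.\tag{6.1}$$

So $\tau K(v)$ is constant, and $K_r\to0$ forces $\tau\to\infty$. But then the trace of $\tau K$ tends to $-\infty$, which is impossible.

We come to the main result.

**Theorem 3 (Uniqueness of Nonlinear Geometric ICA).** *Let $n\ge3$, let the source densities be regular, and let $F$ be any shellwise linear map. If $n\le6$, assume in addition that no source density has the form 2.4 with $\deg P\ge4$. Then every solution is equivalent to $F$ if and only if at most one source is gaussian.*

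**Proof.** Two gaussian sources can be rescaled and rotated by a constant matrix, which gives an inequivalent solution.

Conversely, let at most one source be gaussian. Suppose that for some solution, the set $I$ of sources that are not recovered is nonempty. We may permute and rescale the components of $T$. So assume $T_i=S_i$ for $i\notin I$. These densities cancel in equation 2.2.

*Step 1: The form of the densities.* By theorem 2 and regularity, $\rho_i$ is elementary on $\mathbb R$ for $i\in I$. For $j\in I$, the row $\tilde w_j$ is not parallel to any $w_i$ with $i\notin I$. Theorem 1, with the models exchanged, shows that $\tilde\rho_j$ is a product of at most two elementary functions on intervals that exhaust $\mathbb R$. By analyticity, one formula holds everywhere. Thus

$$\rho_i=R_ie^{P_i},\qquad\tilde\rho_i=\tilde R_ie^{\tilde P_i}\qquad(i\in I).$$

Here $R_i$ and $\tilde R_i$ are products, in lowest terms, of integer powers of *factors* $1+cs^2$ with $c>0$. By integrability, each polynomial is constant or has even degree and negative leading coefficient.

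Put $R(s):=\prod_{i\in I}R_i(s_i)$ and $P(s):=\sum_{i\in I}P_i(s_i)$, and define $\tilde R,\tilde P$ likewise. By equation 2.2, $\exp(P-\tilde P\circ M)$ is rational on $E_r$. Along a great circle, the exponential of a trigonometric polynomial is rational in $e^{i\zeta}$ only if it is constant. So $P-\tilde P\circ M$ is constant on $E_r$.

*Step 2: The exponents are at most quadratic.* Suppose that the largest degree $m$ among the $P_i$ and $\tilde P_i$ is at least 4. The part of degree $m$ of $P-\tilde P\circ M$ is divisible by $K_r$.

If $n\le6$, only $\tilde P$ contributes to this part. This contradicts lemma 2, since $n<2n-2$.

If $n\ge7$, lemma 3 shows that the leading terms cancel in pairs. So there is an $i\in I$ such that, for every $r$, we have $t_j=ds_i$ for some $j$, where $d^m$ is the ratio of the leading coefficients of $P_i$ and $\tilde P_j$. By continuity, $j$ and $d$ are constant. Then source $i$ is recovered, a contradiction.

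Hence all degrees are 0 or 2. Let $-Q$ and $-\tilde Q$ be the quadratic parts of $P$ and $\tilde P$. The forms $Q,\tilde Q$ are diagonal and positive semidefinite. As $E_r=-E_r$, the linear parts of $P$ and $\tilde P\circ M$ agree, and

$$Q-\tilde Q\circ M=\beta K\tag{6.2}$$

for a $C^1$-function $\beta(r)$. Equation 2.2 becomes

$$\frac{\tilde q(s)}{q(s)}=\kappa\,\frac{R(s)}{\tilde R(Ms)}\quad\text{on }E_r,\qquad\kappa(r):=\frac{e^{P(0)-\tilde P(0)-\beta}}{|\det M|}.\tag{6.3}$$

We record an observation:

$$\text{If row $k$ of $M(r)$ is $e_k$ and $\rho_k=\tilde\rho_k$, then $\beta(r)=0$.}\tag{6.4}$$

Indeed, the $k$th terms then cancel on the left of equation 6.2. What remains is at most $0$ at $e_k$ and at least $0$ at $M^{-1}e_k$.

*Step 3: The rational parts.* Let $U\subset(0,\infty)$ be the open set of radii at which $R$ and $\tilde R\circ M$ differ as functions on $\mathbb R^n$. Outside $U$ we have $\tilde q=\kappa q$.

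For $r\in U$, apply lemma 1 to the logarithm of equation 6.3. The logarithm of a rational function is a polynomial only if it is constant. So case ii holds, and on all of $\mathbb R^n$,

$$q=\gamma(K+\lambda^2),\qquad\tilde q=\kappa\gamma(K+\tilde\lambda^2),\qquad\frac{R}{\tilde R\circ M}=\frac{1+\tilde\lambda^2}{1+\lambda^2}.\tag{6.5}$$

Here $\lambda\ne\pm\tilde\lambda$ are real linear forms, one of which may be zero. The squares have positive signs because all factors have $c>0$. Moreover $\gamma=\min q/K$. We use this formula to define $\gamma$ for all $r$, and we define $\tau$ as in lemma 5. Then equation 6.1 holds on $U$.

The last quotient has only two places for uncanceled factors, one in its numerator and one in its denominator. We claim:

(T) *If a factor of $R$ and a factor of $\tilde R\circ M$ coincide at some $r_1\in U$, they coincide on the whole component of $U$ containing $r_1$.*

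Coincidence is a closed condition. If the two factors separated at a radius close to $r_1$, they would fill both places, so they would cancel exactly at $r_1$. But then some other factor is uncanceled at $r_1$, and it leaves an uncanceled factor at all nearby radii. There is no third place for it. So coincidence is also an open condition, and (T) follows.

*Step 4: $U$ is not all of $(0,\infty)$.* Suppose it is. By (T), a coincidence of factors would make a source in $I$ recovered. So nothing cancels in equation 6.5.

If $R$ has a denominator, then $\lambda$ is a fixed nonzero form, contrary to lemma 5. If $\tilde R$ has a denominator, the same argument applies to $\tilde K$, with $\tilde\lambda$ written as a form in $t$.

So there are no denominators, and all exponents have degree 2. Also, $R$ has at most one factor. A source in $I$ without a factor is gaussian, so $|I|\le2<n$. By observation 6.4, $\beta=0$. Equation 6.2 now shows that $(t_i)_{i\in I}$ depends only on $(s_i)_{i\in I}$, through an isometry between two fixed inner products. If $\tilde R$ has a factor, the form $\lambda=\sqrt c\,t_j$ contradicts lemma 5. Otherwise $\tilde\lambda=\sqrt c\,s_i$ contradicts lemma 5 for $\tilde K$.

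*Step 5: Outside $U$, the matrix $M$ is a scaled permutation.* Let $r_0\notin U$. Every nongaussian source in $I$ has a factor. After permuting and rescaling $T$, we may therefore assume that row $i$ of $M(r_0)$ is $e_i$ for every nongaussian source $i$.

If such a row has changed at a nearby radius, each of its factors fills both places in equation 6.5. So at each nearby radius, at most one of these rows has changed. If $r\in U$, exactly one has, its source $i$ has exactly one factor, and

$$\{\lambda^2,\tilde\lambda^2\}=\{cs_i^2,\,ct_i^2\}.\tag{6.6}$$

There are at least two nongaussian sources. Hence there are an index $k$ and a sequence of radii $r\to r_0$, $r\ne r_0$, each with a neighborhood on which row $k$ of $M$ is $e_k$. At these radii, row $k$ of $\dot M$ and of $B$ vanishes.

Differentiating equation 6.2 and using equation 2.3, we get

$$-2\tilde Q(Ms,\dot Ms)=\dot\beta K-\beta q,\qquad-2Q(s,Bs)=\dot\beta K-\beta\tilde q.$$

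Since $Q$ and $\tilde Q$ are diagonal, the left sides vanish at $s=M^{-1}e_k$ and $s=e_k$, respectively. So along our sequence,

$$\dot\beta=\beta\,\frac qK(M^{-1}e_k)=\beta\,\frac{\tilde q}K(e_k).\tag{6.7}$$

Suppose $\beta(r_0)\ne0$. We show that $\kappa=1+O((r-r_0)^2)$ along the sequence.

- If $r\in U$, then $i\ne k$ in equation 6.6. Both $s_i$ and $t_i$ are $O(r-r_0)$ at $e_k$ and at $M^{-1}e_k$. The estimate follows by inserting equation 6.5 into equation 6.7.
- If $r\notin U$, then $(\kappa-1)q(s)=2K(s,Bs)$. As $B$ is singular, $\kappa=1$.

Thus $\kappa(r_0)=1$ and $\dot\kappa(r_0)=0$. At $r_0$ we then have $\tilde q=q$, so $B$ is antisymmetric for $K$, and $\operatorname{tr}B=0$. From $\dot\kappa/\kappa=-\dot\beta-\operatorname{tr}B$ we get $\dot\beta(r_0)=0$. This contradicts the limit of equation 6.7.

So $\beta(r_0)=0$. Then $\rho$ and $\tilde\rho\circ M(r_0)$ are proportional on $\mathbb R^n$, that is, $M(r_0)S$ has the law of $T$. By the linear theorem, $M(r_0)$ is a scaled permutation. Only finitely many scaled permutations carry the law of $S$ to that of $T$, so $M$ takes finitely many values outside $U$. In particular, $U\ne\emptyset$, since otherwise all sources would be recovered.

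*Step 6: The components of $U$.* Let $J$ be a component of $U$. By step 4, it has an end point $r_0\in(0,\infty)$. Normalize $T$ so that $M(r_0)=\mathrm{id}$ and $\tilde\rho=\rho$.

By step 5 and (T), exactly one nongaussian row differs from its value at $r_0$ on $J$, say row 1. We have $R_1=(1+cs^2)^{\pm1}$. There is another nongaussian source, so observation 6.4 gives $\beta=0$. Hence $Q\circ M=Q$ and $\kappa=1/\det M$ on $J$. There are two cases.

(a) *$P_1$ is constant.* Then $R_1=(1+cs^2)^{-1}$, and $Q\circ M=Q$ also fixes the row of a gaussian source. So $\ker B$ has dimension at least 2. By equations 2.3 and 6.5, the form $(\kappa-1)K+\kappa\tilde\lambda^2-\lambda^2$ vanishes on $\ker B$. Evaluating it there at a nonzero vector with $\lambda=0$ and at one with $\tilde\lambda=0$ gives $\kappa=1$.

(b) *$P_1$ has degree 2.* Since $t_1\ne\pm s_1$, the equation $Q\circ M=Q$ requires a gaussian source in $I$, say source 2. Rescale $S$ and $T$ alike so that $s_1^2$ and $s_2^2$ have equal coefficients in $Q$. Then $M$ rotates the $(s_1,s_2)$-plane by an angle $\varphi(r)$, with $\sin\varphi\ne0$ on $J$, and fixes the other coordinates. Again $\kappa=1$.

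Suppose $R_1=(1+cs^2)^{-1}$. Then $\lambda^2=cs_1^2$ and $\tilde\lambda^2=ct_1^2$. As $\kappa=1$, the forms $\tau K$ and $\tau\tilde K$ satisfy the same equation 6.1, and they agree at $r_0$. So $K=\tilde K$ on $J$, which means that $M$ is an isometry of $K$. In case a, $M-\mathrm{id}$ has rank one and $\det M>0$, which is impossible for an isometry. In case b, the restriction of $\tau K$ to the plane is a multiple of $s_1^2+s_2^2$ on all of $J$, contrary to $(\tau K)'=-cs_1^2$.

So $R_1=1+cs^2$, and case b holds with $\lambda^2=ct_1^2$ and $\tilde\lambda^2=cs_1^2$. On the plane, put $\sigma:=s_1+is_2$ and write $\tau K=y|\sigma|^2+\operatorname{Re}(z\sigma^2)$ with $y$ real and $z$ complex. Equations 6.1 and 2.3 give

$$z'=-\tfrac c2\,e^{2i\varphi},\qquad2i\varphi'z=\tfrac c2\,(1-e^{2i\varphi}).$$

The second equation shows that $\varphi'\ne0$. Together they show that $z/(1-e^{2i\varphi})$ has derivative zero. This quotient equals $c/(4i\varphi')$, so $\varphi'$ is constant on $J$.

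*Step 7: The contradiction.* By step 6, the continuous matrix function $\Xi:=M^{-1}M'$ is a nonzero constant on each component of $U$. Let $\Xi_0$ be its value on $J$.

The set $\{\Xi=\Xi_0\}$ is closed, and it is also open. Indeed, if it contains a point $r_1\notin U$, then $M'(r_1)\ne0$. Since $M$ takes finitely many values outside $U$, a component of $U$ adjoins $r_1$ on each side. By continuity, $\Xi=\Xi_0$ on both.

Hence $\Xi=\Xi_0$ everywhere. So $M$ is the rotation of step 6 at all radii, with an angle that is a nonconstant affine function of $\tau$. Equation 6.5 gives $q=\gamma(K+ct_1^2)$ wherever $\sin\varphi\ne0$, and by continuity everywhere. The forms $t_1$ have norm one and vanish at $e_3$. This contradicts lemma 5 and proves the theorem.

## 7 Two Dimensions

Geometric algorithms have mostly been studied in the plane, where neither result survives. Theorem 1 fails because the nonelementary function $|\cos2\vartheta|$ on the unit circle is a ridge function in each of the directions $\vartheta=0$ and $\vartheta=\pi/4$. The failure of theorem 3 is suggested by step 7, whose last lines needed a third coordinate.

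**Theorem 4.** *Let $n=2$ and $c>0$. Let $\rho_1$ be proportional to $(1+cs^2)e^{-s^2/2}$, and let $\rho_2$ be the standard gaussian density. Then there are inequivalent real analytic shellwise linear maps $F,\tilde F$ such that $\tilde F(F^{-1}(S))$ has the law of $S$.*

**Proof.** Let $O_\varphi$ be the rotation by $\varphi$, and put $\tau:=r^2/(1+r^2)$. Define the positive definite form

$$L_\tau(s):=c\int_\tau^1(O_{\pi u}s)_1^2\,du,$$

and, identifying it with its matrix, set

$$W(r):=\big((1+r^2)L_\tau\big)^{-1/2},\qquad\tilde W(r):=O_{\pi\tau}W(r).$$

Both curves are analytic in $r^2$. We have $M=O_{\pi\tau}$, $\tau K=L_\tau$, and

$$\tau\tilde K(t)=c\int_0^{1-\tau}(O_{\pi u}t)_1^2\,du.$$

So $K$ and $\tilde K$ tend to zero as $r\to\infty$. Differentiation gives

$$q=\frac{\dot\tau}\tau\,(K+ct_1^2),\qquad\tilde q=\frac{\dot\tau}\tau\,(K+cs_1^2).$$

These forms are positive definite, so both maps are shellwise linear. On $E_r$ we have $|t|=|s|$, and therefore

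$$\frac{\tilde q}{q}=\frac{1+cs_1^2}{1+ct_1^2}=\frac{\rho(s)}{\rho(t)}.$$

This is the transformation formula 2.2 with $\tilde\rho=\rho$.

For $c\le1/2$, both sources in theorem 4 are symmetric and unimodal.

## 8 Examples

The usual nongaussian source models are not elementary near $0$:

- Laplacian densities, and generalized gaussians whose exponent is not an even integer, are not analytic at $0$.
- The logistic and hyperbolic secant densities have infinitely many complex poles.
- Student's densities with $\nu\ne1$ degrees of freedom have complex singularities that are not simple poles.

For these sources, one sphere determines the demixing directions at its radius, and all spheres together determine $F$, in every dimension $n\ge3$. The Cauchy density is elementary and is covered by theorem 3 for all $n\ge3$. Densities proportional to $e^{-s^4}$ are covered for $n\ge7$.

Two examples explain the hypotheses of theorem 3. First, regularity cannot be dropped. If $\rho_1$ and $\rho_2$ are constant on $[-1,1]$, rotate the first two coordinates by an angle that depends on $|s|$ and vanishes for $|s|\ge1$. This preserves the law of $S$, and it is the classical spurious solution.

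Second, the curve $W$ must not have corners. Take the two sources of theorem 4 together with arbitrary further ones, and let $O_\varphi$ act on the first two coordinates. Put $\tau:=r^2$ and fix $\omega>c\pi$. For $1\le\tau\le1+\pi/\omega$, let

$$\tau K(s):=|s|^2-c\int_0^{\tau-1}(O_{\omega u}s)_1^2\,du,\qquad M:=O_{\omega(\tau-1)}.$$

Keep $\tau K$ and $M$ constant before and after this interval, and put $W:=(\tau K)^{-1/2}$ and $\tilde W:=MW$. The calculation in theorem 4 shows that the law of $S$ is preserved. So theorem 3 fails in every dimension if piecewise $C^1$-curves are admitted.

## 9 Conclusion

We have given a uniqueness theory for nonlinear geometric ICA on concentric spheres. From three dimensions on, a single histogram determines the demixing directions at its radius for all sources outside an explicit family. For regular densities, the whole nonlinear mixture is determined under Comon's condition, up to the indeterminacies of the linear case. In the plane, this is false.

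The classification is complete for regular densities when $n\ge7$. For $3\le n\le6$, we have not been able to treat densities of the form 2.4 with $\deg P\ge4$, unless all other sources are nonelementary. We know of no counterexample there. Our results also concern distributions rather than samples, and it remains to be determined how many samples per shell an algorithm needs.

## References

Buchholz, S., Besserve, M., & Schölkopf, B. (2022). Function classes for identifiable nonlinear independent component analysis. In *Advances in neural information processing systems, 35*.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing, 36*, 287–314.

Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique, 21*, 2–8.

Eriksson, J., & Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters, 11*, 601–604.

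Gyotoku, Y. (2026). *The independence-preserving property and planar web geometry*. arXiv:2607.20646.

Hyvärinen, A., & Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks, 12*, 429–439.

Hyvärinen, A., Sasaki, H., & Turner, R. E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. In *Proc. AISTATS 2019*.

Jutten, C., Babaie-Zadeh, M., & Hosseini, S. (2004). Three easy ways for separating nonlinear mixtures? *Signal Processing, 84*, 217–229.

Kivva, B., Rajendran, G., Ravikumar, P., & Aragam, B. (2022). *Identifiability of deep generative models without auxiliary information*. arXiv:2206.10044.

Landsberg, J. M., & Teitler, Z. (2010). On the ranks and border ranks of symmetric tensors. *Foundations of Computational Mathematics, 10*, 339–366.

Letac, G. (1981). Isotropy and sphericity: Some characterisations of the normal distribution. *Annals of Statistics, 9*, 408–417.

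Pereira, J. V., & Pirio, L. (2015). *An invitation to web geometry*. Cham: Springer.

Pinkus, A. (2015). *Ridge functions*. Cambridge: Cambridge University Press.

Puntonet, C., Alvarez, M., Prieto, A., & Prieto, B. (1999). Separation of speech signals for nonlinear mixtures. *Lecture Notes in Computer Science, 1607*, 665–673.

Puntonet, C., & Prieto, A. (1995). An adaptive geometrical procedure for blind separation of sources. *Neural Processing Letters, 2*.

Skitovich, V. P. (1953). On a property of the normal distribution. *Doklady Akademii Nauk SSSR, 89*, 217–219.

Taleb, A., & Jutten, C. (1999). Source separation in post-nonlinear mixtures. *IEEE Transactions on Signal Processing, 47*, 2807–2820.

Theis, F. J., Jung, A., Puntonet, C. G., & Lang, E. W. (2003). Linear geometric ICA: Fundamentals and algorithms. *Neural Computation, 15*, 419–439.

Wu, P. (2026). *Beyond ICA: Identifiability by symmetry breaking*. arXiv:2607.23182.

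Zheng, Y., Ng, I., & Zhang, K. (2022). *On the identifiability of nonlinear ICA: Sparsity and beyond*. arXiv:2206.07751.
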